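# Learning under Markov drift: persistence from entropy production

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning when each example is an independent draw from a population that evolves by an unknown time-homogeneous, continuous-time Markov chain with finitely many hidden states. We bound every time derivative of the law of such a chain by a moment of its dissipation, with constants independent of the number of states and of the rates. It follows that the drift is persistent in the sense of Freund and Mansour, to an accuracy set by the entropy production. Conversely, a drift that is persistent at all times can be approximated on any sufficiently late interval $[T,2T]$ by a reversible chain whose entropy production matches this bound up to a squared logarithm. If the entropy produced by time $t$ is at most $\Gamma\ge1$, the minimax excess error for a binary class of VC dimension $d$ is of order $\min\{1,(d\sqrt\Gamma/t)^{2/5}\}$, and the signed weights of Freund and Mansour attain it.

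## 1 Introduction

A learner whose examples come from a changing distribution must assume something about the change. The usual assumption is that consecutive distributions are within distance $\Delta$ of each other [Bar92, HL94]. The best excess error for a class of VC dimension $d$ is then of order $(d\Delta)^{1/3}$ [BL97, Lon99]. Later work refined the distance, adapted to an unknown $\Delta$ and analyzed weighted samples [MM12, MU23, BN26].

Freund and Mansour [FM97] proposed a different assumption, *persistence*: over a window of recent steps the distribution moves nearly along a straight line. The learner can then extrapolate, by giving negative weights to the older examples. They compared the two assumptions to the first two orders of a power series, and they closed by asking which drift structures correspond to relevant situations.

This leaves a basic question. Why should a drift be persistent, and how many terms of the series can a learner rely on? We answer it for drift caused by a fixed random law of change.

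Consider a large population of customers. Each has a hidden state, which changes according to a Markov chain, and each day we observe one freshly sampled customer. The chain may have far more states than we have examples. It may be irreversible, and its transitions may be arbitrarily fast. We cannot hope to learn the chain, but we may still hope to predict.

The parameter that governs this problem is the *entropy production* $\Gamma$ up to time $t$, a standard measure of how far the evolution is from being symmetric in time. It can be small even for a very large and very fast chain. For example, symmetric rates on $N$ states give $\Gamma\le\ln N$ at all times. The thermodynamic uncertainty relation of Koyuk and Seifert [KS20] bounds the speed of the drift at time $t$ by $\Delta=\sqrt\Gamma/t$. Together with [Lon99], this gives excess error $O((d\Delta)^{1/3})$, the best bound that we know how to obtain from earlier work.

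Our main theorem is an inequality of every order. For each finite, time-homogeneous, continuous-time chain with law $p(t)$, and each $k\ge1$,
$$t^k\,\|p^{(k)}(t)\|_1\le (Ck)^k\,\mathrm E\big[(1+S_t)^{k/2}\big].$$
Here $C$ is an absolute constant, and $S_t$ is a dissipation accumulated along the trajectory, with mean at most $\Gamma/2$. The case $k=2$ shows that the entropy production also bounds the acceleration. We use the inequality, and two constructions, to prove the following.

- Markov drift is persistent, with window $n\le t/2$ and accuracy $O((1+\Gamma)n^2/t^2)$.
- Conversely, suppose a drift is persistent at all times with window $n\ge 2$ and accuracy $0<\gamma\le1/2$. On any interval $[T,2T]$ with $T\ge n$, it is within $O(\gamma)$ of a reversible Markov drift with $\Gamma=O((1+\gamma T^2/n^2)\ln^2(1/\gamma))$.
- For $\Gamma\ge1$ and binary classes, the minimax excess error is of order $\min\{1,(d\Delta)^{2/5}\}$. The algorithm of [FM97] attains it.
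- If the moment of order $k/2$ of the dissipation is bounded, the optimal exponent is $k/(2k+1)$. For symmetric rates on $N\ge3$ states, the minimax excess error is $\min\{1,\sqrt{d/t}\,(\ln N)^{1/4}\}$ up to factors logarithmic in $t$.

The proof of the inequality alternates between a forward and a backward martingale, a pairing familiar from Lyons and Zheng [LZ88]. Its first step uses the martingale with which Dieball and Godec [DG23] prove first-order uncertainty relations. For reversible chains, derivative bounds in terms of the initial density can also be extracted from the $L^p$ analyticity of the semigroup [LP95]. We know of no earlier bound on the second derivative by entropy production alone. The converse adapts the nested Bernstein approximations used to simulate one coin with another [NP05, HNP11], where smoothness is similarly tied to the number of tosses. Those approximations concern scalar functions that stay away from zero, whereas our densities may vanish. The statistical steps use standard tools [Tsy09].

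Section 2 defines the model, and Section 3 proves the main inequality. Sections 4 and 5 analyze the error estimate and the learning algorithm. Section 6 gives the lower bounds and Section 7 the converse. Section 8 lists open problems.

## 2 Preliminaries

The learner sees independent examples $(x_0,y_0),(x_1,y_1),\ldots$, where $(x_t,y_t)$ has distribution $\mathcal D_t$ on $X\times[0,1]$. At time $t$ it predicts $\hat y_t\in[0,1]$ from $x_t$ and the earlier examples.

The class $\mathcal H$ consists of maps from $X$ to $[0,1]$ and has pseudo-dimension $d\ge1$. For a binary class this is the VC dimension. We make the usual measurability assumptions and, for convenience, assume that minima over $\mathcal H$ are attained. Put
$$\epsilon_t(h)=\mathrm E_{\mathcal D_t}|h(x)-y|,\qquad \epsilon_t^*=\min_{h\in\mathcal H}\epsilon_t(h),\qquad \epsilon_t^{\rm alg}=\mathrm E|\hat y_t-y_t|.$$
The *excess error* is $\epsilon_t^{\rm alg}-\epsilon^*_t$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

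Following [FM97], the drift is *$(n,\gamma)$-persistent at time $t\ge n$* if some distribution $\mathcal G_t$ satisfies
$$\Big\|\mathcal D_{t-i}-\Big(\mathcal D_t+\frac in(\mathcal G_t-\mathcal D_t)\Big)\Big\|_1\le\gamma\qquad(0\le i\le n).\tag{1}$$

Let $(U_s)_{s\ge0}$ be a Markov chain on a finite set, with constant rate matrix $Q=(q_{uv})$ and law $p(s)=p(0)e^{sQ}$. Give each state $u$ an arbitrary distribution $\nu_u$ on $X\times[0,1]$. We call
$$\mathcal D_s=\sum_u p_u(s)\,\nu_u$$
a *Markov drift*. The learner knows none of these ingredients. The examples remain independent, so they are not observations of a single trajectory. We discard states that are never visited, so that $p_u(s)>0$ for all $s>0$.

For $u\ne v$, define the flow and its imbalance by
$$F_{uv}(s)=p_u(s)q_{uv},\qquad \beta_{uv}=\frac{F_{uv}-F_{vu}}{F_{uv}+F_{vu}}.$$
Pairs with $q_{uv}=q_{vu}=0$ are omitted from all sums. The *entropy production* is
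$$\Gamma_t=\int_0^t\sum_{u<v}(F_{uv}-F_{vu})\ln\frac{F_{uv}}{F_{vu}}\,ds\in[0,\infty].$$

The chain is *reversible* if $\pi_uq_{uv}=\pi_vq_{vu}$ for some positive distribution $\pi$. It need not start from $\pi$. In this case, differentiating the relative entropy gives
$$\Gamma_t=\mathrm{KL}(p(0)\|\pi)-\mathrm{KL}(p(t)\|\pi)\le \mathrm{KL}(p(0)\|\pi).\tag{2}$$

The *dissipation* of a trajectory charges each jump its squared imbalance:
$$S_t=\sum_{0<s\le t:\ U_{s-}\ne U_s}\beta_{U_{s-}U_s}(s)^2,\qquad \lambda_k(t)=\Big(\mathrm E\big[(1+S_t)^{k/2}\big]\Big)^{1/k}.$$
Thus $S_t$ is at most the number of jumps, and jumps along balanced edges cost nothing. Up to normalization, its mean is the pseudo-entropy production of [Shi21]. A pathwise analogue for diffusions appears in [PNRJ17].

## 3 Bounding the derivatives of the drift

We pass from each derivative of $p$ to the next by a martingale argument. We need Doob's maximal inequality and the following result [DM82, VII.92].

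**Lemma 1 (Burkholder–Davis–Gundy).** *Let $Z$ be a right-continuous martingale on a compact interval that starts at zero and has paths of finite variation. Let $Z^*=\sup|Z|$, and let $[Z]$ be the sum of its squared jumps. For every $r\ge1$,*
$$\|Z^*\|_{L^r}\le Cr\,\|[Z]^{1/2}\|_{L^r},\qquad \|[Z]^{1/2}\|_{L^r}\le Cr\,\|Z^*\|_{L^r}.$$

Fix an integer $j\ge0$ and times $0<\sigma<\tau$. Put
$$a_u(s)=\frac{p_u^{(j)}(s)}{p_u(s)},\qquad A_j(s)=a_{U_s}(s).$$
Then $A_0=1$ and $\mathrm E|A_j(s)|=\|p^{(j)}(s)\|_1$. The functions $a_u$ are smooth and bounded on $[\sigma,\tau]$, and the number of jumps is dominated by a Poisson variable. All the moments below are therefore finite.

For $s<s'$ we have $p^{(j)}(s')=p^{(j)}(s)e^{(s'-s)Q}$. By Bayes' rule,
$$\mathrm E[A_j(s)\mid U_{s'}=v]=\frac{\sum_u p^{(j)}_u(s)\,(e^{(s'-s)Q})_{uv}}{p_v(s')}=a_v(s').$$
By the Markov property, $A_j$ is a martingale when time runs backward from $\tau$ to $\sigma$. Its terminal value is $A_j(\sigma)$. Replacing $U_s$ by $U_{s-}$ gives a version that is right-continuous in that direction.

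We next build a forward martingale. Put
$$\phi_{uv}=\frac{F_{uv}a_u-F_{vu}a_v}{F_{uv}+F_{vu}}=\beta_{uv}\frac{a_u+a_v}2+\frac{a_u-a_v}2,\tag{3}$$
and note that $\phi_{vu}=-\phi_{uv}$. Let $M$ be the compensated sum of these values over the jumps:
$$M_s=\sum_{\sigma<s'\le s:\ U_{s'-}\ne U_{s'}}\phi_{U_{s'-}U_{s'}}(s')-\int_\sigma^s\sum_{v\ne U_{s'}}q_{U_{s'}v}\,\phi_{U_{s'}v}(s')\,ds'.$$

**Lemma 2.** $\ \mathrm E[M_\tau\mid U_\tau]=(\tau-\sigma)A_{j+1}(\tau)$.

*Proof.* Let $m_v(s)=\mathrm E[M_s\mathbf 1\{U_s=v\}]$. The quantity inside the expectation changes through jumps into $v$, jumps out of $v$, and the integral term. Hence
$$m_v'=(mQ)_v+\sum_{u\ne v}F_{uv}\phi_{uv}-\sum_{u\ne v}F_{vu}\phi_{vu}.$$
By antisymmetry and (3), the last two terms together equal
$$\sum_{u\ne v}(F_{uv}a_u-F_{vu}a_v)=(p^{(j)}Q)_v=p_v^{(j+1)}.$$
So $m'=mQ+p^{(j+1)}$ and $m(\sigma)=0$. The unique solution is $m(s)=(s-\sigma)p^{(j+1)}(s)$. Divide $m_v(\tau)$ by $p_v(\tau)$. ∎

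By (3), the jumps of $M$ are controlled by the dissipation and by the jumps of $A_j$. A sum of squared jumps is the same in both directions of time, so the backward martingale can be used to bound the forward one.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every finite time-homogeneous continuous-time chain, every initial law, every $t>0$ and every integer $k\ge1$,*
$$\|p^{(k)}(t)\|_1\le\Big(\frac{C_0\,k\,\lambda_k(t)}{t}\Big)^k.$$

*Proof.* Write $\lambda=\lambda_k(t)\ge1$. For $0\le j\le k$ put
$$s_j=\frac{(k+j)t}{2k},\qquad N_j=\|A_j(s_j)\|_{L^{k/j}},$$
where $k/0=\infty$. Then $N_0=1$ and $N_k=\|p^{(k)}(t)\|_1$.

Fix $j<k$. Use the construction above with $[\sigma,\tau]=[s_j,s_{j+1}]$, and let $r=k/(j+1)\ge1$. Let $A^*$ be the supremum of $|A_j|$ on this interval and $[A]$ the sum of its squared jumps there. Doob's inequality for the backward martingale gives
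$$\|A^*\|_{L^{k/j}}\le\frac k{k-j}N_j,$$
which is trivially true for $j=0$. Lemma 1, applied to the backward martingale $A_j-A_j(\tau)$, gives
$$\|[A]^{1/2}\|_{L^r}\le Cr\|A^*\|_{L^r}\le Cr\|A^*\|_{L^{k/j}}.$$

By (3) and the triangle inequality,
$$[M]^{1/2}\le A^*S_t^{1/2}+\tfrac12[A]^{1/2}.$$
Since $1/r=j/k+1/k$, Hölder's inequality gives $\|A^*S_t^{1/2}\|_{L^r}\le\lambda\|A^*\|_{L^{k/j}}$.

Now apply Lemma 2, Jensen's inequality, and Lemma 1 for $M$:
$$\frac t{2k}N_{j+1}\le\|M_\tau\|_{L^r}\le Cr(\lambda+r)\|A^*\|_{L^{k/j}}\le C\lambda\Big(\frac k{j+1}\Big)^2\frac k{k-j}\,N_j.$$
Iterate this over $j=0,\ldots,k-1$. The fractions on the right have product $(k^k/k!)^3\le e^{3k}$, which proves the theorem. ∎

The growth $k^k$ cannot be improved. A two-state chain with a single one-way jump of rate $k/t$ has $S_t\le1$ and $\|p^{(k)}(t)\|_1=2(k/(et))^k$.

To apply the theorem we need bounds on $\lambda_k$.

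**Lemma 4.** *(a) Every chain satisfies $\lambda_2(t)^2\le1+\Gamma_t/2$.*

*(b) If the chain is reversible and $p(0)\le e^R\pi$ coordinatewise, then $\lambda_k(t)^2\le1+R+4k$ for all $k$ and $t$.*

For symmetric rates on $N$ states, (b) applies with $R=\ln N$ and any initial law.

*Proof.* (a) We have
$$\mathrm ES_t=\int_0^t\sum_{u<v}\frac{(F_{uv}-F_{vu})^2}{F_{uv}+F_{vu}}\,ds.$$
Apply the inequality $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$.

(b) Let $f_s(u)=p_u(s)/\pi_u$. Then $f_s\le e^R$, because $\pi$ is stationary, and $F_{vu}/F_{uv}=f_s(v)/f_s(u)$. Fix $0<\sigma<t$ and put
$$W_s=\Big(\frac{f_s(U_s)}{f_\sigma(U_\sigma)}\Big)^{1/2}\prod(1-\beta^2)^{-1/2},$$
where the product is over the jumps in $(\sigma,s]$.

A jump from $u$ to $v$ multiplies $W$ by $(F_{uv}+F_{vu})/(2F_{uv})$, which is bounded on $[\sigma,t]$. While the chain stays at $v$, the logarithmic derivative of $W$ is $p_v'/(2p_v)$. Thus $m_v(s)=\mathrm E[W_s\mathbf 1\{U_s=v\}]$ satisfies
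$$m_v'=\sum_{u\ne v}\frac{m_u}{p_u}\,\frac{F_{uv}+F_{vu}}2+\frac{m_v}{p_v}\Big(\frac{p_v'}2-\sum_{u\ne v}F_{vu}\Big),\qquad m(\sigma)=p(\sigma).$$
Since $p_v'=\sum_{u\neq v}(F_{uv}-F_{vu})$, the solution is $m=p$. Hence $\mathrm EW_t=1$.

Using $(1-\beta^2)^{-1/2}\ge e^{\beta^2/2}$, we obtain
$$\mathrm E\big[e^{(S_t-S_\sigma)/2}f_t(U_t)^{1/2}\big]\le e^{R/2}.$$
Also $\mathrm E f_t(U_t)^{-1/2}=\sum_u\sqrt{p_u(t)\pi_u}\le1$. Apply Cauchy–Schwarz and let $\sigma\to0$ to get $\mathrm Ee^{S_t/4}\le e^{R/4}$.

So $S_t$ is stochastically dominated by $R+4Z$, where $Z$ is a standard exponential variable. Therefore $\lambda_k(t)^2\le\|1+S_t\|_{L^k}\le1+R+4(k!)^{1/k}$. ∎

We can now derive the assumption of [FM97].

**Theorem 5.** *Every Markov drift is $(n,\gamma)$-persistent at time $t$, for every $n\le t/2$, with*
$$\gamma=C(1+\Gamma_t)\frac{n^2}{t^2}.$$

*Proof.* Take $\mathcal G_t=\mathcal D_{t-n}$. The left side of (1) is the error of linear interpolation, which is at most $(n^2/8)\sup_{t/2\le s\le t}\|p''(s)\|_1$. Apply Theorem 3 and Lemma 4(a), noting that $\lambda_k(s)$ is nondecreasing in $s$. ∎

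## 4 Estimating the current error

As in [FM97], we estimate the error of a hypothesis by a weighted sum of its past losses:
$$\hat\epsilon_t(h)=\sum_{i=1}^nw_i\,|h(x_{t-i})-y_{t-i}|.$$
The *weights of order $k$* are the vector of least Euclidean norm such that $\sum_iw_iP(i)=P(0)$ for every polynomial $P$ of degree less than $k$. Order one gives the plain average. Order two gives
$$w_i=\frac{4n+2-6i}{n(n-1)},$$
which are the least-variance weights of [FM97].

**Lemma 6.** *If $n\ge8k^2$, the weights of order $k$ satisfy $\|w\|_2\le6k/\sqrt n$, and hence $\|w\|_1\le6k$.*

*Proof.* Let $P$ have degree less than $k$, scaled so that $\max_{[0,n]}|P|=1$. Markov's inequality for polynomials gives $|P'|\le2k^2/n$ on $[0,n]$. So $|P|\ge1/2$ on a subinterval of length $n/(4k^2)$. This subinterval contains at least $n/(8k^2)$ of the integers $1,\ldots,n$, and therefore
$$P(0)^2\le\frac{32k^2}n\sum_{i=1}^nP(i)^2.$$
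The linear functional $(P(1),\ldots,P(n))\mapsto P(0)$ thus has norm at most $6k/\sqrt n$. It is represented by a vector of the same norm. ∎

**Theorem 7.** *There is an absolute constant $C_1\ge2$ such that, under any Markov drift, the weights of order $k$ with $8k^2\le n\le t/2$ satisfy*
$$\sup_h|\mathrm E\hat\epsilon_t(h)-\epsilon_t(h)|\le\Big(\frac{C_1\lambda_k(t)\,n}t\Big)^k,\qquad \mathrm E\sup_h|\hat\epsilon_t(h)-\mathrm E\hat\epsilon_t(h)|\le Ck\sqrt{\frac dn}.$$

*Proof.* The error $\epsilon_s(h)$ is a linear combination of the $p_u(s)$ with coefficients in $[0,1]$. By Theorem 3, its $k$th derivative on $[t/2,t]$ is at most $(2C_0k\lambda_k(t)/t)^k$ in absolute value. The weights reproduce its Taylor polynomial of degree $k-1$ at $t$. So the bias is at most
$$\|w\|_1\,\frac{n^k}{k!}\Big(\frac{2C_0k\lambda_k(t)}t\Big)^k\le\Big(\frac{12eC_0\lambda_k(t)\,n}t\Big)^k.$$

For the second bound we symmetrize, which requires only independence. Given the examples, the process $\sum_i\pm w_i|h(x_{t-i})-y_{t-i}|$ is subgaussian for the metric $\|w\|_2\|h-h'\|_{L^2(\rho)}$. Here $\rho$ gives mass $w_i^2/\|w\|_2^2$ to $x_{t-i}$.

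For every distribution $\rho$ and $0<\alpha\le1$, the class has an $\alpha$-cover in $L^1(\rho)$ of size at most $e(d+1)(2e/\alpha)^d$ [Hau95]. This is a $\sqrt\alpha$-cover in $L^2(\rho)$. Dudley's entropy integral [VW96, Corollary 2.2.8] now bounds the expected supremum by $C\sqrt d\,\|w\|_2$. Apply Lemma 6. ∎

## 5 The learning algorithm

The algorithm selects $\hat h_t\in\mathcal H$ minimizing $\hat\epsilon_t$ and predicts $\hat h_t(x_t)$. Then
$$\epsilon_t(\hat h_t)-\epsilon^*_t\le2\sup_h|\hat\epsilon_t(h)-\epsilon_t(h)|.\tag{4}$$
It remains to choose the window.

### 5.1 Choosing the window from a known bound

**Theorem 8.** *Let $t\ge3$. In each case below, the order and the window can be chosen from $d$, $t$ and the stated parameters alone, so that the bound holds for every Markov drift that meets the condition.*

*(a) If $\lambda_k(t)\le\lambda$, then order $k$ gives*
$$\epsilon^{\rm alg}_t-\epsilon_t^*\le Ck\Big(\frac{d\lambda}t\Big)^{k/(2k+1)}.$$

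*(b) If $\Gamma_t\le\Gamma$ and $\Gamma\ge1$, then order two gives*
$$\epsilon^{\rm alg}_t-\epsilon_t^*\le C\Big(\frac{d\sqrt\Gamma}t\Big)^{2/5}.$$

*(c) If the chain is reversible and $p(0)\le e^R\pi$, then order $\lceil\ln t\rceil$ gives*
$$\epsilon^{\rm alg}_t-\epsilon_t^*\le C\sqrt{\frac dt}\,(R+\ln t)^{1/4}\ln t.$$

*Proof.* (a) Let $\alpha=(d\lambda/t)^{k/(2k+1)}$ and $n=\lfloor d/(C_1\alpha^2)\rfloor$. If $\alpha\ge1$ or $n<8k^2$, then $k\alpha\ge(8C_1)^{-1/2}$, and any prediction meets the bound.

Otherwise $C_1\lambda n/t\le\alpha^{1/k}<1$, so $n\le t/2$. The two terms in Theorem 7 are at most $\alpha$ and $Ck\alpha$. Apply (4).

(b) By Lemma 4(a), we may take $k=2$ and $\lambda=\sqrt{2\Gamma}$ in (a).

(c) By Lemma 4(b), we may take $k=\lceil\ln t\rceil$ and $\lambda=\sqrt{1+R+4k}$. Since $d\lambda\ge1$, we have $\alpha\le t^{1/(4k+2)}\sqrt{d\lambda/t}\le e^{1/4}\sqrt{d\lambda/t}$. ∎

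### 5.2 Choosing the window from the data

The dissipation need not be known. We use Lepski's method [Lep90], which compares windows as is done for slow drift in [MU23].

**Theorem 9.** *Fix $k\ge1$, $t\ge3$ and $0<\delta<1$, and let $d'=d+\ln(\delta^{-1}\log_2t)$. There is an algorithm that is given no information about the chain and that, under every Markov drift, satisfies with probability at least $1-\delta$*
$$\epsilon_t(\hat h_t)-\epsilon^*_t\le Ck\Big(\frac{d'\lambda_k(t)}t\Big)^{k/(2k+1)}.$$

*Proof.* Consider the windows $n=8k^22^i\le t/2$, with estimates $\hat\epsilon^{\,n}$ of order $k$. Changing the example at lag $i$ changes an estimate by at most $|w_i|$. By Theorem 7, McDiarmid's inequality and a union bound, with probability at least $1-\delta$ every window satisfies
$$\sup_h|\hat\epsilon^{\,n}(h)-\mathrm E\hat\epsilon^{\,n}(h)|\le \eta_n:=C_2k\sqrt{d'/n},$$
where $C_2\ge1$ is absolute. The algorithm uses the largest window $\hat n$ such that $\sup_h|\hat\epsilon^{\,\hat n}(h)-\hat\epsilon^{\,n}(h)|\le4\eta_n$ for all windows $n\le\hat n$. If there are no windows, it outputs any hypothesis.

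Let $\alpha=(d'\lambda_k(t)/t)^{k/(2k+1)}$. As in the previous proof, we may assume that $8k^2\le d'/(C_1\alpha^2)\le t/2$. Let $n^*$ be the largest window not exceeding $d'/(C_1\alpha^2)$.

A window $n\le n^*$ has bias at most $\alpha\le\eta_n$, and so has uniform error at most $2\eta_n$. Thus $n^*$ passes the test, and $\hat n\ge n^*$. The uniform error of $\hat\epsilon^{\,\hat n}$ is then at most $6\eta_{n^*}\le Ck\alpha$. Apply (4). ∎

## 6 Lower bounds

This section and the next use the same building block. A *clock of size $K$ and time scale $T$* consists of $K$ independent bits, initially zero, each flipping at rate $1/(2T)$. At time $s$ each bit equals one with probability
$$\theta(s)=\tfrac12(1-e^{-s/T}).$$
The *reading* of the clock is its fraction of ones. A clock of size zero is a single state that never changes.

In a *mixture* of clocks, the chain starts in a clock of size $K_j$ with probability $m_j$ and stays in that clock. It is reversible for the distribution $\pi$ that spreads mass $m_j$ uniformly over the $j$th clock. By (2),
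$$\Gamma_s\le\sum_jm_jK_j\quad\text{for all }s,\qquad\text{and}\qquad p(0)\le2^{\max_jK_j}\pi.\tag{5}$$

In the hard drifts, a small part of the population carries a precise clock and changes its labels just before time $t$.

**Theorem 10.** *Let $\mathcal H$ be a binary class of VC dimension $d$, and let $t\ge1$. For every algorithm, each of the following holds for some reversible Markov drift.*

*(a) Given $k\ge1$ and $\lambda\ge2$: $\lambda_k(t)\le\lambda$, and the excess error is at least $c_k\min\{1,(d\lambda/t)^{k/(2k+1)}\}$, where $c_k>0$ depends only on $k$.*

*(b) Given $\Gamma\ge1$: $\Gamma_t\le\Gamma$, and the excess error is at least $c\min\{1,(d\sqrt\Gamma/t)^{2/5}\}$.*

*(c) Given $R\ge1$: $p(0)\le e^R\pi$, and the excess error is at least $c\min\{1,\sqrt{d/t}\,R^{1/4}\}$.*

*Proof.* Fix an integer $K\ge1$ and a mass
$$0<m\le\tfrac1{12}\min\Big\{1,\big(d\sqrt K/t\big)^{1/2}\Big\}.\tag{6}$$
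Give mass $m$ to a clock of size $K$ and time scale $t$, and the remaining mass to a clock of size zero. Call a state of the first clock *active* if its reading is at least $\theta(t)-K^{-1/2}$. Let $G(s)$ be the probability that this clock is active at time $s$.

The reading has variance at most $1/(4K)$, so $G(t)\ge3/4$. Put $L=12t/\sqrt K$. Since $\theta'\ge1/(6t)$ on $[0,t]$, the threshold exceeds $\theta(t-i)$ by at least $i/(12t)$ when $i\ge L$. Chebyshev's inequality gives $G(t-i)\le\min\{1,L^2/i^2\}$ for all $i\geq1$. Hence
$$\sum_{i=1}^tG(t-i)^2\le\int_0^\infty\min\{1,L^2/z^2\}\,dz=2L.$$

Let the input be uniform on $d$ shattered points, and let $b$ be a binary labeling of those points. An active state emits the label $b(x)$. Every other state emits a fair bit. At time $s$, the label then equals $b(x)$ with probability $(1+mG(s))/2$. The excess error is
$$mG(t)\,\mathrm E|\hat y_t-b(x_t)|.$$

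For $0\le\eta\le1/2$, the relative entropy between coins with probabilities $(1\pm\eta)/2$ is at most $3\eta^2$. So if two labelings differ at one point, the relative entropy between the corresponding samples is at most
$$\frac{3m^2}d\cdot2L=\frac{72m^2t}{d\sqrt K}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expectations of $|\hat y_t-b(x)|$ at that point therefore sum to at least $1/2$. Averaging over points and labelings, as in Assouad's lemma, we find a labeling with excess error at least $m/8$.

It remains to choose $K$ and $m$.

(a) Let $\rho=\min\{1,d\lambda/t\}$, and put
$$K=\lceil\lambda^2\rho^{-2/(2k+1)}\rceil,\qquad m=c'_k\,\rho^{k/(2k+1)},$$
with $c_k'\le1/12$. Then (6) holds, and $mK^{k/2}\le c_k'2^{k/2}\lambda^k$. The number of jumps of the clock by time $t$ is Poisson with mean $K/2$. So $\lambda_k(t)^k\le1+B_kmK^{k/2}$, where $B_k$ depends only on $k$. This is at most $\lambda^k$ if $c_k'$ is small enough.

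(b) Use the same formulas with $k=2$, $\lambda=\sqrt\Gamma$ and $c'_2=1/12$. By (5), $\Gamma_t\le mK\le\Gamma$.

(c) Take $K=\lfloor R\rfloor$ and equality in (6), and apply (5). ∎

The chain in (c) has symmetric rates and $2^{\lfloor R\rfloor}+1$ states. For $R=\ln N$ and $N\ge3$, this is at most $N$ states, which gives the claim in the introduction.

## 7 Generating a persistent drift

We now prove the converse of Theorem 5. A single clock could follow a persistent drift, but its size would grow like $1/\gamma$. We instead give most of the population coarse clocks, and use successively smaller parts with finer clocks to correct them. The difficulty is that each correction must be a nonnegative measure.

**Theorem 11.** *Let $n\ge2$ and $0<\gamma\le1/2$. Let $\mathcal D_0,\mathcal D_1,\ldots$ be any sequence that is $(n,\gamma)$-persistent at every time $t\ge n$. For every $T\ge n$ there is a reversible Markov drift $\tilde{\mathcal D}$ such that*
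$$\|\tilde{\mathcal D}_t-\mathcal D_t\|_1\le13\gamma\qquad\text{for all integers }t\in[T,2T],$$
*and whose entropy production over all time is at most*
$$C\Big(1+\frac{\gamma T^2}{n^2}\Big)\ln^2\frac1\gamma.$$

For comparison, suppose $T\ge2n/\sqrt\gamma$. By Theorem 5, entropy production at most $\gamma T^2/n^2$ implies $(n,C\gamma)$-persistence throughout $[T,2T]$.

*Proof.* **Step 1: smoothing.** Let $\ell=\lfloor n/2\rfloor$. For $s=(j+\xi)\ell$, with $j\ge1$ an integer and $|\xi|\le1/2$, define the quadratic spline
$$\bar{\mathcal D}_s=\tfrac12(\tfrac12-\xi)^2\,\mathcal D_{(j-1)\ell}+(\tfrac34-\xi^2)\,\mathcal D_{j\ell}+\tfrac12(\tfrac12+\xi)^2\,\mathcal D_{(j+1)\ell}.$$
This is a continuously differentiable path of probability distributions, and the formula reproduces affine sequences. The times involved lie in one window of length $n$. So (1) gives $\|\bar{\mathcal D}_t-\mathcal D_t\|_1\le2\gamma$ at integer times, and $\|\bar{\mathcal D}''\|_1\le4\gamma/\ell^2\le36\gamma/n^2$ almost everywhere. Taylor's formula over an interval of length $T$ then gives $T\|\bar{\mathcal D}'\|_1\le2+18\gamma T^2/n^2$.

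All clocks will have time scale $T$. Change variables by setting $\mu(\theta(s))=\bar{\mathcal D}_s$ for $T/2\le s\le5T/2$. On this range the first two derivatives of the inverse of $\theta$ are at most $CT$. Hence
$$\|\mu''\|_1\le B:=C(1+\gamma T^2/n^2).$$

We regard $\mu(z)$ as a density with respect to the sum of the finitely many $\mathcal D_t$ involved. Absolute values, positive parts and inequalities between densities are pointwise.

Put $r_j=4^{-j}/(2\sqrt B)$ and $I=[\theta(T),\theta(2T)]$. For $i=1,2,3$, let $I_i$ be the closed $ir_0$-neighborhood of $I$. We take the constant in $B$ large enough that $\mu$ is defined on $I_3$.

**Step 2: nested lower approximations.** For $z\in I_2$ put
$$e_j(z)=r_j\int_{z-r_j}^{z+r_j}|\mu''|,\qquad f_j(z)=(\mu(z)-e_j(z))_+.$$
For other $z\in[0,1]$, let $f_j(z)$ be any fixed probability density. Since $\|e_j(z)\|_1\le2Br_j^2$, for all $z$ we have
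$$1\ge\|f_j(z)\|_1\ge\omega_j:=1-\tfrac12\,16^{-j}.$$

Let $j\ge1$ and $z\in I_1$. We claim that there is a function $\kappa$ on $X\times[0,1]$, with $|\kappa|\le f_j(z)/r_j$, such that
$$f_{j-1}(z')\le f_j(z)+(z'-z)\kappa\qquad\text{whenever }|z'-z|\le r_j.\tag{7}$$

Write $e=e_j(z)$. On this interval, $\mu$ differs from its tangent at $z$ by at most $e$. Since $\mu(z\pm r_j)\ge0$,
$$r_j|\mu'(z)|\le\mu(z)+e\le f_j(z)+2e.\tag{8}$$
Let $\kappa$ be $\mu'(z)$ clipped to the interval $[-f_j(z)/r_j,\,f_j(z)/r_j]$. Then $r_j|\kappa-\mu'(z)|\le2e$. The right side of (7) is therefore nonnegative and at least $\mu(z')-4e$. Finally, $e_{j-1}(z')\ge4e$, because $r_{j-1}=4r_j$ and its interval of integration contains that of $e$. This proves (7).

**Step 3: comparing consecutive clocks.** Put
$$L=2\ln(1/\gamma),\qquad J=\lceil\log_{16}(1/\gamma)\rceil,\qquad K_j=16^j\lceil64BL\rceil.$$
Then $K_{j-1}r_j^2\ge L\ge1$. Let $Y_j$ be the average of the first $K_j$ terms of a sequence of independent bits with mean $\theta$. Define
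$$(\Pi_j\varphi)(z)=\mathrm E[\varphi(Y_{j-1})\mid Y_j=z].$$
The conditional law is that of sampling without replacement, so $\Pi_j$ does not depend on $\theta$.

Under this law, $Z=Y_{j-1}-z$ has mean zero and variance at most $r_j^2/4$. Hoeffding's inequality holds without replacement [Hoe63], and gives $\Pr\{|Z|>r_j\}\le2e^{-2L}=2\gamma^4$. The linear term in (7) has mean zero. So for $z\in I_1$,
$$\|(\Pi_jf_{j-1}(z)-f_j(z))_+\|_1\le\mathrm E\big[(2+|Z|/r_j)\mathbf 1\{|Z|>r_j\}\big]\le2\gamma^2,\tag{9}$$
where the last step uses Cauchy–Schwarz.

**Step 4: the chain.** For $0\le j\le J$ we define a mass $m_j$, probability densities $\nu_j(z)$, and nonnegative densities $g_j(z)$ of mass $\omega_j$. Start with
$$m_0=\omega_0,\qquad \nu_0=f_0/\|f_0\|_1,\qquad g_0=m_0\nu_0\le f_0.$$
For $j\ge1$ put
$$m_j=\omega_j-\omega_{j-1},\qquad \nu_j=\frac{(f_j-\Pi_jg_{j-1})_+}{\|(f_j-\Pi_jg_{j-1})_+\|_1},\qquad g_j=\Pi_jg_{j-1}+m_j\nu_j.$$
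The denominator is at least $m_j>0$. Hence $g_j\le\max\{f_j,\Pi_jg_{j-1}\}$, and so
$$(g_j-f_j)_+\le\Pi_j(g_{j-1}-f_{j-1})_++(\Pi_jf_{j-1}-f_j)_+.\tag{10}$$

Give mass $m_j$ to a clock of size $K_j$ that emits $\nu_j(z)$ when its reading is $z$. Give the remaining mass $1-\omega_J\le\gamma$ to a clock of size zero with an arbitrary emission. Since $m_jK_j\le8K_0$, the bound (5) shows that the entropy production is at most $8(J+1)K_0\le CB\ln^2(1/\gamma)$.

**Step 5: accuracy.** Fix an integer $t\in[T,2T]$, and let $\theta=\theta(t)\in I$. By the recursion for $g_j$, the clocks of positive size together emit
$$\sum_jm_j\,\mathrm E\nu_j(Y_j)=\mathrm Eg_J(Y_J).$$

Hoeffding's inequality gives $\Pr\{Y_j\notin I_1\}\le\gamma^2$. By (9), (10) and induction,
$$\mathrm E\|(g_J-f_J)_+(Y_J)\|_1\le3J\gamma^2\le3\gamma.$$
The masses of $g_J$ and $f_J$ differ by at most $\gamma$, so $\mathrm E\|(g_J-f_J)(Y_J)\|_1\le7\gamma$.

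Now let $V=Y_J-\theta$. We claim that
$$\|f_J(Y_J)-\mu(\theta)-V\mu'(\theta)\|_1\le2Br_J^2+8BV^2.$$
If $Y_J\in I_2$, this follows from Taylor's formula and the bound on $e_J$. Otherwise $|V|>2r_0$. The first inequality in (8) also holds for $j=0$, and gives $r_0\|\mu'(\theta)\|_1\le2$. The left side is then at most $2+2|V|/r_0\le2V^2/r_0^2=8BV^2$, as claimed.

Since $\mathrm EV=0$ and $\mathrm EV^2\le r_J^2$, it follows that
$$\|\mathrm Ef_J(Y_J)-\mu(\theta)\|_1\le10Br_J^2\le3\gamma.$$
We add to these two errors the $2\gamma$ from Step 1 and the $\gamma$ from the clock of size zero. The total is $13\gamma$. ∎

## 8 Summary and open problems

For drift generated by a finite time-homogeneous chain in continuous time, bounded entropy production implies persistence. In the other direction, persistent drift can be approximated by such chains, with a loss of a squared logarithm in the entropy production. When only the entropy production is bounded, linear extrapolation is minimax optimal up to a constant. Each further half moment of the dissipation lets the learner use one more term of the power series.

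Several questions remain. We do not know the exact logarithmic factors in Theorems 8(c) and 11. We have proved the converse only at second order. The results of [HNP11] suggest a version at higher orders, where vanishing densities are harder to handle.

It would also be useful to extend Theorem 3 to rates that change slowly, or that depend on the current state of the population. The proof uses constant rates in an essential way, since it requires every derivative of $p$ to obey the same linear equation as $p$.
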